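# Static versus Dynamic Information Disclosure: A Tight Bound of 1 − 1/e for Delaying Quickest Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal (he) watches a Markov chain that jumps from a good state to an absorbing bad state. He sends messages to a detector (she), who pays for false alarms and, linearly, for delay. He wants her to declare the jump as late as possible within a finite horizon. Farhadi and Teneketzis found his optimal dynamic mechanism and compared it numerically with simpler ones. We determine how much it can gain over *static* mechanisms, which pass the current state through the same memoryless channel in every period. On every instance, a static mechanism with two messages achieves at least $1-1/e$ of the optimal expected declaration time. We construct a sequence of instances on which no static mechanism, with any message set, achieves a larger fraction in the limit. This impossibility result rests on a sharp upper bound for a renewal function in terms of one value of the Laplace transform of its step, which implies Lorden's renewal inequality. We also show that the usual restriction to obedient recommendations loses generality for static mechanisms.

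## 1 Introduction

An agent who knows the state of a system can influence others by deciding what they learn and when they learn it. How much influence he has depends on the disclosure rules available to him. Two classes of rules are natural.

*1. Dynamic mechanisms.* The message may depend on the date and on all past states and messages. The sender can stay silent for a while and promise accurate information later.

*2. Static mechanisms.* The message depends only on the current state, through a channel chosen once. The sender needs no clock and no memory. A sensor with fixed error rates is an example.

This paper measures the distance between the two classes in the problem of Farhadi and Teneketzis [6]. There, a principal tries to delay a long-term-optimizing detector who solves a quickest detection problem [14] using only his messages. The optimal dynamic mechanism withholds information until a randomized date and is truthful from then on. The case for it in [6] is a numerical comparison with three static benchmarks. That comparison leaves open how large the advantage can be, and what the best static mechanism achieves.

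We prove that dynamics multiply the expected declaration time by at most $e/(e-1)\approx1.582$, and that this constant cannot be lowered. The second statement is the harder one. It requires a bound on the waiting time of an optimal detector that holds for all observation channels at once.

### 1.1 Review of Related Works

**Dynamic information design.** Bayesian persuasion [8] was extended to evolving states with myopic receivers in [4, 13]. Long-term-optimizing receivers are studied in [1, 5, 10], among others. The closest work is [6], whose model and optimal dynamic mechanism we use. Tang and Subramanian [15] revisit this detection game with a principal who commits one period at a time. Gundogan and Bastopcu [7] optimize over stationary memoryless policies in a different persuasion model. We know of no earlier worst-case bound, in either direction, between static and dynamic mechanisms in the model of [6].

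**Sequential testing.** Our hard instances reduce to a one-sided sequential test. The solution of such stopping problems by ladder variables goes back to Darling, Liggett and Taylor [3] and Lorden [12], and we use their idea. Those works fix the observation channel. We must maximize the expected sample size of the optimal test over all channels.

**Renewal inequalities.** Let $u$ be the renewal function of a positive step $H$, and let $\Phi(\lambda)=1-\mathbb Ee^{-\lambda H}$. Lorden [11] proved that $u(x)\le x/\mathbb EH+\mathbb EH^2/(\mathbb EH)^2$. The standard bound in terms of the transform is $u(x)\Phi(\lambda)\le e^{\lambda x}$; see [2, Chapter III]. We replace $e^{\lambda x}$ by the smallest possible function of $\lambda x$. One step of our proof is the classical zero-counting argument for Chebyshev systems [9].

### 1.2 Contribution

Our results are expressed through one function,

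$$G(x)=\sup_{s>0}\Big(1+\frac xs\Big)(1-e^{-s}).$$

First, we show that a two-message static mechanism always attains $1-1/e$ of the optimal expected declaration time. Second, we solve the static problem asymptotically on a family of instances with a parameter $y>0$. Along this family the jump probability, the delay cost and the prior of the good state vanish, and the horizon grows. The ratio of the static optimum to the dynamic optimum tends to $G(y)/(1+y)$, which equals $1-1/e$ at $y=1/(e-2)$. Third, we prove the sharp renewal inequality $u(x)\Phi(\lambda)\le G(\lambda x)$.

### 1.3 Organization of the Paper

Section 2 recalls the model, and Section 3 formulates the static problem. Section 4 states and proves the main result. Section 5 discusses its consequences, and Section 6 concludes. The supporting results are proved in Appendices A–H.

## 2 Model

The model is that of [6]. An *instance* is a tuple $(\mu,q,c,T)$ with $0<\mu\le1$, $0<q<1$, $c>0$ and an integer horizon $T\ge1$. At time 1 the chain is in the good state $g$ with probability $\mu$. In each later period it moves from $g$ to the absorbing bad state $b$ with probability $q$. Let $\theta$ be the first time in state $b$, with $\theta=T+1$ if there is none. Then

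$$S_t:=\mathbb P(\theta>t)=\mu(1-q)^{t-1}\quad(1\le t\le T),\qquad S_{T+1}=0. \tag{1}$$

The principal commits to a *mechanism*. At each time it draws a message from a distribution that may depend on the states and messages so far. The detector knows the mechanism and sees only the messages. She chooses a possibly randomized stopping time $\tau\in\{1,\dots,T+1\}$, where $T+1$ means that she never declares. Her cost is

$$J(\tau,\theta)=1_{\{\tau<\theta\}}+c(\tau-\theta)^+. \tag{2}$$

A *best response* minimizes $\mathbb EJ$. The principal maximizes $\mathbb E\tau$. As in [6], ties are resolved in his favor.

**Remark 1.** The principal's utility in [6] is $\tau-1$, the number of silent periods. It ranks mechanisms as $\tau$ does. Our ratios refer to $\mathbb E\tau$, and Section 5 translates them to the utility.

## 3 The Static Information Design Problem

### 3.1 Problem Formulation

**Definition 1.** A *static mechanism* is a pair $(P_g,P_b)$ of probability distributions on an arbitrary measurable message set. Given the states, the messages are independent. Each has law $P_g$ if the current state is good and law $P_b$ if it is bad.

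The pair may depend on the instance. Let $D$ be the supremum of $\mathbb E\tau$ over all mechanisms and best responses. Let $D^{\rm st}$ be the same supremum over static mechanisms. Our problem is to find

$$\inf_{(\mu,q,c,T)}\ \frac{D^{\rm st}}{D}. \tag{P}$$

Two parameters of an instance appear throughout:

$$d=-\ln(1-q),\qquad y=\ln\frac{\mu\,(1+q/c)}{1-q}. \tag{3}$$

### 3.2 Features of the Problem

In the dynamic problem, each message can be replaced by the action it induces. This reduction is not available for $D^{\rm st}$. The detector's response to a static mechanism depends on the date and on past messages, so the resulting recommendation rule is in general not static. For example, a detector who receives no information may wait for several periods and then declare. We must therefore consider message sets of every size.

The detector's stopping threshold also moves with the channel. Informative messages let her reach a given confidence sooner, but they also make it worthwhile to wait for higher confidence. A tight bound must account for both effects exactly.

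## 4 A Tight Bound on the Value of Dynamic Disclosure

We need three definitions to state the main result.

**Definition 2.** The *alarm mechanism* with parameter $p\in[0,1]$ is the static mechanism with two messages, silence and alarm. In the good state it is always silent. In the bad state it is silent with probability $p$.

**Definition 3.** For $s\ge0$ and $x\ge0$, let

$$\psi(s)=\int_0^1e^{-sr}\,dr=\frac{1-e^{-s}}s,\qquad G(x)=\sup_{s>0}\,(x+s)\psi(s). \tag{4}$$

The function $\psi$ is convex and decreasing, with $\psi(0)=1$. Hence $G$ is nondecreasing and 1-Lipschitz, and $G(x)\ge\max(1,x)$. For $s>0$ put

$$z(s)=\frac{e^s-1}s,\qquad \chi(s)=\frac s{z(s)-1}=\frac{s^2}{e^s-1-s}.$$

Here $z$ increases from 1 to $\infty$, and $\chi$ decreases from 2 to 0. The logarithmic derivative of $(x+s)\psi(s)$ in $s$ is $\frac1{x+s}-\frac1{\chi(s)+s}$. Therefore $G(x)=x$ for $x\ge2$, while for $x=\chi(s)\in(0,2)$,

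$$G(x)=(x+s)\psi(s),\qquad G'(x)=\psi(s),\qquad \frac{G(x)}{xG'(x)}=z(s). \tag{5}$$

In particular, $G$ is continuously differentiable on $(0,\infty)$.

**Definition 4.** For $y>0$ and small $q$, the instance $I(y,q)$ has $\mu=q^3$, $T=\lceil q^{-2}\rceil$, and the cost $c$ determined by (3).

**Theorem 1.**

(i) *On every instance, some alarm mechanism has a best response with $\mathbb E\tau\ge(1-1/e)D$. If $y\le0$, some alarm mechanism attains $D$.*

(ii) *Fix $y>0$. On the instances $I(y,q)$, as $q\to0$,*

$$qD\to1+y,\qquad qD^{\rm st}\to G(y).$$

*For $y=1/(e-2)$ the ratio $D^{\rm st}/D$ tends to $1-1/e$. Hence the value of Problem (P) is exactly $1-1/e$.*

**Outline of the proof of Theorem 1**

The proof has three steps. In the first, we compute $D$ and analyze alarm mechanisms. This proves everything except the upper bound on $D^{\rm st}$. In the second, we use a sharp renewal inequality to bound the length of an optimal one-sided sequential test, uniformly over channels. In the third, we show that a best response on $I(y,q)$ is nearly optimal for that test, and transfer the bound.

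**Proof of Theorem 1.** Lemmas 1–3 and Theorem 2 are proved in the appendix.

**Step 1.** The first lemma restates the optimum of [6] in a convenient form.

**Lemma 1.** *Let $L=\min_{1\le t\le T+1}\{S_t/c+\mathbb E(t-\theta)^+\}$. Then $D=\mathbb E\theta+L$. Moreover,*

$$D\le t+e^{y-td}/q\quad\text{for every integer }t\ge1, \tag{6}$$

$$D\le y/d+1/q\quad\text{if }y>0. \tag{7}$$

**Lemma 2.** *If $y\le0$, some alarm mechanism attains $D$. If $y>0$, then for each integer $0\le n\le T$ some alarm mechanism has a best response with*

$$\mathbb E\tau\ge A_n:=(n+1)\,\psi\big((nd-y)^+\big).$$

To prove (i) we may assume $y>0$. Put $\alpha=\psi(1)=1-1/e$ and $M=(y+1)/d$. If $T\le M$, then $A_T\ge\alpha(T+1)\ge\alpha D$. So assume $T>M$. Then Lemma 2 applies to every $n\le\lfloor M\rfloor+1$.

*Case $d\le1$.* Let $n=\lfloor M\rfloor\ge1$ and $\delta=M-n$. The numbers $nd-y=1-\delta d$ and $(n+1)d-y=1+(1-\delta)d$ are nonnegative. With weights $1-\delta$ and $\delta$, their average is 1. By convexity of $\psi$,

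$$\alpha\le\frac{1-\delta}{n+1}A_n+\frac{\delta}{n+2}A_{n+1}.$$

Consequently,

$$\max(A_n,A_{n+1})\ge\alpha\,\frac{(n+1)(n+2)}{n+2-\delta}
=\alpha\Big(M+1-\frac{\delta(1-\delta)}{n+2-\delta}\Big)\ge\alpha\Big(M+\frac78\Big).$$

On the other hand, $e^d-1\ge d+d^2/2$ gives

$$\frac1q=1+\frac1{e^d-1}\le1+\frac1d-\frac1{2+d}\le\frac1d+\frac23 .$$

So $D\le M+2/3$ by (7), which settles this case.

*Case $d>1$.* Now $q>\alpha$. Let $t=\lceil y/d\rceil\ge1$ and $\sigma=td-y\ge0$. By (6), $\alpha D\le\alpha t+e^{-\sigma}$. If $\sigma\le1$, then $A_t=(t+1)\psi(\sigma)\ge\alpha t+e^{-\sigma}$. If $\sigma>1$, then $A_{t-1}=t\ge\alpha t+1/e\ge\alpha t+e^{-\sigma}$. This proves (i).

We turn to $I(y,q)$. Define

$$K=\frac{\mu}{c(1-\mu)(1-q)},\qquad\text{so that}\qquad \frac{S_t}c=(1-\mu)K(1-q)^t\quad(t\le T). \tag{8}$$

By (3), $qK=\big(e^y-\mu/(1-q)\big)/(1-\mu)\to e^y$. We have $\mathbb E(t-\theta)^+\ge(1-\mu)(t-1)$. Also $t+Ke^{-td}\ge(1+\ln(Kd))/d$ for every real $t$. Therefore

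$$D\ge1+L\ge(1-\mu)\min\Big\{T+1,\ \frac{1+\ln(Kd)}d\Big\}.$$

Together with (7) and $d/q\to1$, this gives $qD\to1+y$.

For fixed $s>0$, the integer $n=\lceil(y+s)/d\rceil$ is at most $T$ when $q$ is small, and $qA_n\to(y+s)\psi(s)$. Hence $\liminf qD^{\rm st}\ge G(y)$.

**Step 2.** The matching upper bound comes from the following inequality.

**Theorem 2.** *Let $H,H_1,H_2,\dots$ be i.i.d. with values in $(0,\infty]$. Put*

$$u(x)=\sum_{n\ge0}\mathbb P(H_1+\dots+H_n\le x),\qquad\Phi(\lambda)=1-\mathbb Ee^{-\lambda H}.$$

*Then for all $x\ge0$ and $\lambda>0$,*

$$u(x)\,\Phi(\lambda)\le G(\lambda x).$$

*For each $x,\lambda>0$, the supremum of the left side over the laws of $H$ equals $G(\lambda x)$.*

Fix a static mechanism. Write $\mathbb E_g$ and $\mathbb E_b$ for expectations under an infinite i.i.d. message sequence with law $P_g$ and $P_b$, respectively. For a possibly randomized stopping time $\tau\in\{1,2,\dots,\infty\}$, let

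$$R_K(\tau)=\mathbb E_b\,\tau+K\,\mathbb E_g(1-q)^\tau .$$

**Lemma 3.** *For every static mechanism and every $K>1/q$, the functional $R_K$ has a minimizer $\tau^*$ with*

$$\mathbb E_b\,\tau^*\le G(\ln(qK))/q .$$

**Step 3.** Consider $I(y,q)$ and any static mechanism. Take $K$ from (8), with $q$ small enough that $qK>1$. Given $\theta>t$, the first $t$ messages are i.i.d. with law $P_g$. Given $\theta=1$, all messages are i.i.d. with law $P_b$. So every stopping time $\tau\le T+1$ satisfies

$$1+\frac{\mathbb EJ(\tau,\theta)}{c(1-\mu)}
=\mathbb E_b\tau+K\,\mathbb E_g\big[(1-q)^\tau;\tau\le T\big]+\frac{\mathbb E[(\tau-\theta)^+;\theta\ge2]}{1-\mu}. \tag{9}$$

The last term lies between 0 and $\mu T/(1-\mu)$.

Let $\tau$ be a best response, and let $\tau'\ge1$ be any stopping time. Comparing $\tau$ with $\min(\tau',T+1)$ in (9) yields

$$R_K(\tau)\le R_K(\tau')+\eta,\qquad \eta=K(1-q)^{T+1}+\frac{\mu T}{1-\mu}. \tag{10}$$

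The error $\eta$ does not depend on the mechanism, and it tends to 0 with $q$.

Fix $\delta>0$, and let $\tau'$ be the minimizer that Lemma 3 provides for $e^\delta K$. Then $R_{e^\delta K}(\tau)\ge R_{e^\delta K}(\tau')$. Subtract this inequality from $e^\delta$ times (10). The terms involving $\mathbb E_g$ cancel, and we obtain

$$\mathbb E_b\tau\le\mathbb E_b\tau'+\frac\eta{1-e^{-\delta}}\le\frac{G(\ln(qK)+\delta)}q+\frac\eta{1-e^{-\delta}} .$$

Finally, $\mathbb E\tau\le\mathbb E_b\tau+\mu(T+1)$. These bounds hold for all static mechanisms and all best responses. Thus $\limsup qD^{\rm st}\le G(y+\delta)$. Letting $\delta\to0$ gives $qD^{\rm st}\to G(y)$.

Since $\chi(1)=1/(e-2)$, equation (5) gives $G(y)=(1+y)(1-1/e)$ at $y=1/(e-2)$. This completes the proof. $\square$

## 5 Results and Discussion

**Feature 1.** *The same constant governs the utility $\tau-1$, up to an additive term.* Theorem 1(i) is equivalent to a guarantee of the form

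$$D^{\rm st}-1\ge(1-1/e)(D-1)-1/e .$$

On the hard instances $D\to\infty$. Hence the factor $1-1/e$ cannot be raised, whatever additive constant is allowed.

**Feature 2.** *On the instances $I(y,q)$, two messages are asymptotically as good as any number.* For $y\ge2$ we have $G(y)=y$, and sending no information is asymptotically optimal among static mechanisms. For $0<y<2$, let $\chi(s)=y$. An asymptotically optimal alarm mechanism keeps the detector waiting until about time $(y+s)/q$, and leaves probability about $e^{-s}$ that no alarm has sounded by then.

**Feature 3.** *Obedience is a real restriction on static mechanisms.* Section 5 of [6] uses three benchmarks: no information, full information, and the "best static" mechanism. The last is obtained by an appeal to the revelation principle. It is the alarm mechanism with the largest $p$ for which waiting for the alarm is a best response. This mechanism need not attain $D^{\rm st}$.

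**Proposition 1.** *On $I(y,q)$, each of the three benchmarks has $\limsup_{q\to0}q\,\mathbb E\tau\le\max(1,y)$.*

At $y=1$ the benchmarks thus obtain at most half of $D$ in the limit. The best static mechanism obtains $G(1)/2\approx0.649$ of it.

The difference also appears in the example of [6], where $\mu=0.9$, $q=0.3$ and $T=50$. The largest improvement reported there is 60.5%, at $c=0.06$. It compares the optimal utility $8.025$ with the no-information utility $5$. Take instead the alarm mechanism with $p=0.8$. In the notation of Appendix B,

$$x_t=2.24\,(0.8)^{t-1}-2.16\,(0.7)^{t-1},$$

and $x_t/S_t\le q/c$ holds exactly for $t\le9$. Moreover $\sum_{t=10}^{50}x_t\approx1.21$ exceeds $S_{10}/c\approx0.61$. So the detector declares at the first alarm or at time 10, whichever is earlier. The utility is $\sum_{t=1}^9(S_t+x_t)\approx5.666$. The improvement over the best static mechanism at this point is therefore below 42%. The optimality theorem of [6] is not affected.

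**Feature 4.** *Theorem 2 contains Lorden's renewal inequality.* Suppose $\mathbb EH^2<\infty$, and put $h=\mathbb EH^2/\mathbb EH$. Jensen's inequality under the size-biased law gives

$$\Phi(\lambda)=\lambda\,\mathbb E[H\psi(\lambda H)]\ge\lambda\,\psi(\lambda h)\,\mathbb EH .$$

For $x>0$, choose $\lambda$ with $z(\lambda h)=1+h/x$. Then $\chi(\lambda h)=\lambda x$, so $G(\lambda x)=\lambda(x+h)\psi(\lambda h)$. Theorem 2 now gives $u(x)\le(x+h)/\mathbb EH$, which is the bound of [11]. The choice $\lambda=1/x$ needs no moments. It lowers the constant $e$ in $u(x)\le e/\Phi(1/x)$ to the optimal value $G(1)\approx1.298$.

## 6 Conclusion

In the detection problem of Farhadi and Teneketzis, a clock and a memory can raise the expected declaration time by a factor approaching $e/(e-1)$, and never by more. A single random alarm secures the matching guarantee. Our extremal instances have a vanishing prior on the good state. We have not determined the worst ratio for a fixed prior such as $\mu=1$. Nor have we determined the best constant for the utility $\tau-1$ when no additive term is allowed.

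## Appendix A. Proof of Lemma 1

By ignoring the messages, the detector can secure the expected cost $cL$. So every best response has $\mathbb E(\tau-\theta)^+\le L$, and $D\le\mathbb E\theta+L$.

For the reverse inequality we use the mechanism of [6]. The quantity $\mathbb E(t-\theta)^+$ is 0 at $t=1$ and at least $L$ at $t=T+1$. Hence there is a random date $\rho$, independent of $\theta$ and supported on some $\{n,n+1\}\subseteq\{1,\dots,T+1\}$, with $\mathbb E(\rho-\theta)^+=L$. The principal is silent before time $\max(\theta,\rho)$, and sounds an alarm at that time if it is at most $T$.

An alarm proves that the state is bad, so the detector declares upon hearing it. Her only other choice is a deadline $t$ at which to declare without an alarm. Her expected cost, divided by $c$, is

$$S_t/c+\mathbb E(\min(\rho,t)-\theta)^+ .$$

For $t\le n$ this is at least $L$, by the definition of $L$. For $t\ge n+1$ it equals $S_t/c+L$. Thus $t=T+1$ is optimal, and it gives $\mathbb E\tau=\mathbb E\theta+L$.

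For $t\le T$,

$$D\le\mathbb E\max(\theta,t)+\frac{S_t}c=t+\sum_{l=t}^TS_l+\frac{S_t}c\le t+S_t\Big(\frac1q+\frac1c\Big)=t+\frac{e^{y-td}}q .$$

For $t>T$, (6) follows from $D\le T+1$. To obtain (7), take $t=\lceil y/d\rceil=y/d+\xi$ with $0\le\xi<1$, and use the convexity bound $e^{-\xi d}\le1-\xi q$. $\square$

## Appendix B. Proof of Lemma 2

Fix $p$. As in Appendix A, the detector declares at the first alarm and chooses a deadline $t\le T+1$. Let $x_t$ be the probability that $\theta\le t$ and no alarm has sounded up to time $t$. Then $w_t=S_t+x_t$ is the probability of no alarm up to time $t$, and we set $w_0=1$. Deadline $t$ has expected cost $cC_t$, where

$$C_t=\frac{S_t}c+\sum_{l=1}^{t-1}x_l,\qquad\text{and it gives}\qquad\mathbb E\tau=\sum_{l=0}^{t-1}w_l. \tag{11}$$

Let $o_t$ be the odds of the bad state at time $t$, given silence before time $t$. Then

$$o_1=\frac{1-\mu}\mu,\qquad o_{t+1}=\frac{p\,o_t+q}{1-q},$$

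$$x_t=p\,o_tS_t,\qquad w_{t-1}=(1+o_t)S_t,\qquad w_t=(1+p\,o_t)S_t .$$

We use the recursion to define $o_{T+1}$ as well. It iterates a nondecreasing map, so the sequence $(o_t)$ is monotone.

Put $v=q/c$ and $o^*=(v+q)/(1-q)$. Then $e^y=(1+o^*)/(1+o_1)$, and $p\,o_t-v=(1-q)(o_{t+1}-o^*)$. Furthermore,

$$C_{t+1}-C_t\le S_t\,(p\,o_t-v)\quad(1\le t\le T),\qquad\text{with equality for }t<T. \tag{12}$$

**The case $y\le0$.** Here $o^*\le o_1$. Suppose $C_{t+1}<C_t$ for some $t<T$. Then $o_{t+1}<o^*\le o_1$, so the odds are nonincreasing and all later increments of $C$ are negative. Hence, for every $p$, the minimum of $C$ is attained at 1 or at $T+1$.

Choose the largest $p\in[0,1]$ with $C_{T+1}\le C_1$. It exists by continuity, since $p=0$ qualifies. The deadline $T+1$ is then a best response. If $p=1$, then $\tau=T+1\ge D$. Otherwise $C_{T+1}=C_1\ge L$, and $\mathbb E\tau=\mathbb E\theta+C_{T+1}\ge D$.

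**The case $y>0$.** The claim is trivial for $n=0$, so let $n\ge1$ and $\sigma=nd-y$. At $p=1$ the odds increase, and $1+o_n=1/S_n=(1+v)e^\sigma$.

If $\sigma\le0$, take $p=1$. Then (12) gives $C_1\ge\dots\ge C_{n+1}$. So some optimal deadline is at least $n+1$, and $\mathbb E\tau\ge n+1$.

If $\sigma>0$, choose $p$ with $p\,o_n=v$, which is possible by continuity. Then $o_{n+1}=o^*>o_1$, so the odds are nondecreasing. By (12), some optimal deadline is again at least $n+1$. The ratios $w_t/w_{t-1}=(1+p\,o_t)/(1+o_t)$ are nonincreasing, so $(w_t)$ is log-concave. Since $w_0=1$ and $w_n=(1+v)S_n=e^{-\sigma}$,

$$\mathbb E\tau\ge\sum_{l=0}^ne^{-\sigma l/n}\ge n\psi(\sigma)+\frac{1+e^{-\sigma}}2\ge(n+1)\psi(\sigma).$$

The last two inequalities hold because the trapezoidal rule overestimates the integral of a convex function. $\square$

## Appendix C. Proof of Lemma 3

Let $\ell$ be the density, with respect to $P_b$, of the absolutely continuous part of $P_g$. Let $\mathcal N$ be a $P_b$-null set that carries the singular part. For messages $m_1,m_2,\dots$ put

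$$Z_0=1,\qquad Z_n=\prod_{i=1}^n(1-q)\,\ell(m_i).$$

Then $\mathbb E_bZ_n\le(1-q)^n$, so $\sum_nZ_n$ is integrable. For every stopping time with $\mathbb E_b\tau<\infty$,

$$R_K(\tau)\ge\mathbb E_b[\tau+KZ_\tau]. \tag{13}$$

Equality holds if $\tau$ is modified never to stop once a message in $\mathcal N$ has arrived. The modification changes nothing under $P_b$. It therefore suffices to minimize the right side of (13). All expectations below are under $P_b$.

**The optimal rule.** Let $V_0(K)=K$ and $V_{j+1}(K)=\min\{K,\,1+\mathbb EV_j(KZ_1)\}$ for $K\ge0$. These concave functions decrease to a concave limit $V$, with $0\le V(K)\le K$ and

$$V(K)=\min\{K,\ 1+\mathbb EV(KZ_1)\}.$$

We have $V(K)=K$ for $K\le1$, and $V(K)\le1+(1-q)K<K$ for $K>1/q$. By concavity, $\{K:V(K)=K\}=[0,\bar K]$ for some $\bar K\in[1,1/q]$.

For $K>\bar K$, let $\tau_K=\min\{n:KZ_n\le\bar K\}\ge1$. Markov's inequality gives $\mathbb P(\tau_K>n)\le(K/\bar K)(1-q)^n$. The process $n+V(KZ_n)$ is a submartingale, and it is a martingale up to $\tau_K$. Up to any stopping time $\tau$ of finite mean, it is dominated by $\tau+K\sum_nZ_n$. By optional stopping, $\tau_K$ minimizes the right side of (13), with value $V(K)$.

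**The threshold.** Let $N=\min\{n\ge1:Z_n<1\}$. As $K\downarrow\bar K$, the times $\tau_K$ decrease to $N$. Passing to the limit in $\mathbb E[\tau_K+KZ_{\tau_K}]\le K$ gives

$$\bar K\ge\frac{\mathbb EN}{1-\mathbb EZ_N}=\frac1{\kappa q},\qquad\text{where }\ \kappa:=\frac{1-\mathbb EZ_N}{q\,\mathbb EN}.$$

Since $Z_n\ge1$ for $n<N$,

$$1-\mathbb EZ_N=\mathbb E\sum_{n<N}(Z_n-Z_{n+1})\ge q\,\mathbb E\sum_{n<N}Z_n\ge q\,\mathbb EN .$$

Thus $\kappa\ge1$.

**The waiting time.** Let $K>1/q$ and $x=\ln(qK)+\ln\kappa>0$. The rule $\tau_K$ stops no later than the first time $-\ln Z_n$ exceeds $x$. Cut the message sequence into i.i.d. blocks by applying the rule $N$ repeatedly. Each block adds to $-\ln Z_n$ an independent copy of $H=-\ln Z_N\in(0,\infty]$. The expected number of blocks needed to exceed $x$ is $u(x)$. For this step law, $\Phi(1)=1-\mathbb EZ_N=\kappa q\,\mathbb EN$. Wald's identity and Theorem 2 give

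$$\mathbb E\tau_K\le u(x)\,\mathbb EN\le\frac{G(\ln(qK)+\ln\kappa)}{\kappa q}\le\frac{G(\ln(qK))+\ln\kappa}{\kappa q}\le\frac{G(\ln(qK))}q .$$

The last inequality uses $G\ge1$ and $\ln\kappa\le\kappa-1$. $\square$

## Appendix D. Proof of Theorem 2

**Sharpness.** By scaling, take $\lambda=1$. Let $H=x/n$ with probability $e^{-s/n}$, and $H=\infty$ otherwise. As $n\to\infty$,

$$u(x)\Phi(1)=\big(1-e^{-(x+s)/n}\big)\sum_{j=0}^ne^{-sj/n}\longrightarrow(x+s)\psi(s).$$

**The inequality.** We prove it for all $\lambda$ at once. Define the nondecreasing function

$$\varphi(x)=\inf_{\lambda>0}\frac{G(\lambda x)}{\Phi(\lambda)}\ \ge1 .$$

We must show that $u\le\varphi$. We use three auxiliary results, proved in Appendices E–G. Lemma 4 replaces the finite steps by steps of a single size. Lemma 5 bounds the curvature of the resulting envelope. Together they yield Lemma 6, which says that $\varphi$ satisfies the renewal equation with an inequality.

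**Lemma 4.** *Let $H$ take values in $(0,X]\cup\{\infty\}$ with $X<\infty$, and let $k=\mathbb P(H=\infty)<1$. There are $a,\bar h>0$ with*

$$a(1-e^{-\bar h})=\Phi(1)-k,\qquad a\bar he^{-\bar h}=\Phi'(1). \tag{14}$$

*For every $\lambda\ge1$ and every $\lambda<0$ they satisfy*

$$\mathbb E\Big[\frac{1-e^{-\lambda H}}\lambda;\,H<\infty\Big]\ge a\,\frac{1-e^{-\lambda\bar h}}\lambda .$$

**Lemma 5.** *Let $k,a,\bar h>0$. Put $\Phi_0(\lambda)=k+a(1-e^{-\lambda\bar h})$ and $\gamma=\ln(1+k/a)/\bar h$. For $\lambda>0$, define $s=s(\lambda)>0$ and three further functions by*

$$z(s)=\frac{\Phi_0(\lambda)}{\lambda\Phi_0'(\lambda)},\qquad x(\lambda)=\frac{\chi(s)}\lambda,\qquad f(\lambda)=\frac{G(\lambda x(\lambda))}{\Phi_0(\lambda)},\qquad\beta(\lambda)=\frac{\lambda\psi(s)}{\Phi_0(\lambda)} .$$

*Then $x'<0$, $x(\lambda)\to0$ as $\lambda\to\infty$, $f'=\beta x'$, and $\beta e^{\gamma x}$ is nondecreasing in $\lambda$.*

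**Lemma 6.** *Let $H$ take values in $(0,X]\cup\{\infty\}$ with $X<\infty$, and suppose $0<\mathbb P(H=\infty)<1$. Then*

$$\varphi(X)\ge1+\mathbb E[\varphi(X-H);\,H<\infty].$$

Fix $\delta>0$. We show by induction on $j$ that $u\le\varphi$ on $[0,j\delta)$, for every step law supported on $[\delta,\infty]$.

**Basis of induction.** On $[0,\delta)$ we have $u=1\le\varphi$.

**Induction step.** Let $0<X<(j+1)\delta$ and $0<\eta<1$. Replace each step by $\infty$ if it exceeds $X$, and also, independently, with probability $\eta$. Mark the quantities of the new law with a tilde. Then $\tilde\Phi\ge\Phi$, so $\tilde\varphi\le\varphi$.

If $\tilde H=\infty$ almost surely, then $\tilde u(X)=1\le\varphi(X)$. Otherwise note that $0\le X-\tilde H<j\delta$ whenever $\tilde H$ is finite. The renewal equation, the induction hypothesis for the new law, and Lemma 6 give

$$\tilde u(X)=1+\mathbb E[\tilde u(X-\tilde H);\tilde H<\infty]\le1+\mathbb E[\tilde\varphi(X-\tilde H);\tilde H<\infty]\le\tilde\varphi(X)\le\varphi(X).$$

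As $\eta\downarrow0$, the sum $\tilde u(X)=\sum_n(1-\eta)^n\,\mathbb P(H_1+\dots+H_n\le X)$ increases to $u(X)$.

**Conclusion.** For a general law, replace each step smaller than $\delta$ by $\infty$. This can only increase $\Phi$, so the new renewal function is at most $\varphi$. It increases to $u$ as $\delta\downarrow0$. $\square$

## Appendix E. Proof of Lemma 4

Since $1-e^{-h}>he^{-h}$ for $h>0$, the ratio $(\Phi(1)-k)/\Phi'(1)$ exceeds 1. It therefore equals $z(\bar h)$ for some $\bar h>0$, and this gives (14).

The inequality is an equality at $\lambda=1$. For $\lambda>1$ or $\lambda<0$, consider

$$F(h)=\frac{1-e^{-\lambda h}}\lambda-c_1(1-e^{-h})-c_2he^{-h},\qquad h\in\mathbb R .$$

Choose $c_1,c_2$ so that $F(\bar h)=F'(\bar h)=0$. This linear system is nonsingular because $z'(\bar h)\ne0$.

The function $F$ is a nontrivial combination of $1$, $e^{-h}$, $he^{-h}$ and $e^{-\lambda h}$. By Rolle's theorem it has at most three real zeros, counted with multiplicity. It vanishes at 0 and twice at $\bar h$. So it changes sign at 0 and nowhere else.

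If $\lambda<0$, then $F(h)\to+\infty$ as $h\to+\infty$. If $\lambda>1$, then $F(h)\to-\infty$ as $h\to-\infty$. In both cases $F\ge0$ on $(0,\infty)$. Hence

$$\mathbb E[F(H);H<\infty]\ge0=aF(\bar h).$$

By (14), the terms containing $c_1$ and $c_2$ agree on the two sides. Canceling them proves the lemma. $\square$

## Appendix F. Proof of Lemma 5

We begin with two elementary inequalities. For $s>0$ put $E_+=e^s-1-s$ and $E_-=e^{-s}-1+s$. The first is

$$E_+\ge e^{2s/3}E_-. \tag{15}$$

Indeed, expanding in powers of $s$,

$$e^{-s/3}E_+-e^{s/3}E_-=2\sum_{j\text{ odd}}\frac{2^j+1-3j}{3^j}\,\frac{s^j}{j!},$$

and every coefficient is nonnegative.

The second concerns $\Lambda(r)=\ln(1-r+re^s)-rs$ for $0<r<1$:

$$\frac1{\Lambda(r)}\ge\frac1{rE_+}+\frac1{(1-r)E_-}. \tag{16}$$

To prove it, use $\ln Y=\int_0^\infty\big(\frac1{1+\xi}-\frac1{Y+\xi}\big)d\xi$ to write

$$\frac{\Lambda(r)}{r(1-r)}=\int_0^\infty\frac{\nu(d\xi)}{1-r+re^s+\xi},\qquad\nu(d\xi)=\frac{(e^s-1)^2\,d\xi}{(1+\xi)(e^s+\xi)} .$$

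Thus $r(1-r)/\Lambda(r)$ is a constant multiple of a weighted harmonic mean of positive affine functions of $r$. It is therefore concave. Its limits at 0 and 1 are $1/\Lambda'(0)=1/E_+$ and $-1/\Lambda'(1)=1/E_-$. Comparing it with its chord gives (16).

Now put $\omega=\lambda\bar h$ and $\varepsilon=\gamma\bar h=\ln(1+k/a)$. The equation defining $s$ becomes

$$\omega\,z(s)=e^{\varepsilon+\omega}-1. \tag{17}$$

Hence $s$ is well defined and smooth, and $s>\omega$. Let $r=\omega/s\in(0,1)$. Then (17) says exactly that $\varepsilon=\Lambda(r)$.

By (5), $G(\lambda x)=\lambda x\,z(s)\psi(s)$. Using the definition of $s$,

$$f'=\frac{\psi(s)(x+\lambda x')}{\Phi_0}-\frac{\lambda x\,z(s)\psi(s)\Phi_0'}{\Phi_0^2}=\beta x' .$$

Since $\psi(s)/z(s)=e^{-s}$, we also have

$$\beta=\frac{e^{-s}}{\Phi_0'(\lambda)}=\frac{e^{\omega-s}}{a\bar h}. \tag{18}$$

Write a dot for $d/d\omega$. Let $\zeta=z(s)-1$ and $B=s\,z'(s)/\zeta$. Direct calculation gives $s\zeta=E_+$ and $B=e^sE_-/E_+$. Differentiating (17) and the identity $s\,z(s)=e^s-1$, we find

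$$z'(s)\,\dot s=z(s)-\frac\zeta\omega,\qquad z'(s)=z(s)-\frac\zeta s .$$

Subtracting the first equation from the second gives

$$1-\dot s=\frac{1-r}{rB}>0. \tag{19}$$

Let $n=x/\bar h=s/(\zeta\omega)=1/(\zeta r)$. Logarithmic differentiation and (19) give

$$-\frac{\dot n}n=\frac1s\Big((B-1)\dot s+\frac1r\Big)=\frac{1-r+rB^2}{s\,rB}>0 .$$

So $x'<0$. Also $x(\lambda)<2/\lambda\to0$. Dividing by (19), and then applying (15) and (16),

$$\frac{-\dot n}{1-\dot s}=\frac1{rE_+}+\frac{B^2}{(1-r)E_+}\le\frac1{rE_+}+\frac1{(1-r)E_-}\le\frac1\varepsilon .$$

By (18), the derivative of $\ln(\beta e^{\gamma x})$ with respect to $\omega$ is $1-\dot s+\varepsilon\dot n$. The last display shows that it is nonnegative. $\square$

## Appendix G. Proof of Lemma 6

Let $k=\mathbb P(H=\infty)$. Letting $\lambda\to0$ shows that $\varphi\le1/k$ everywhere. If $\varphi(X)=1/k$, the claim follows from $1+(1-k)/k=1/k$.

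Suppose $\varphi(X)<1/k$. The ratio $G(\lambda X)/\Phi(\lambda)$ tends to $1/k$ as $\lambda\to0$ and to $\infty$ as $\lambda\to\infty$. So its minimum is attained. After rescaling $H$ and $X$, we may assume that it is attained at $\lambda=1$. The first-order condition is

$$\frac{G(X)}{XG'(X)}=\frac{\Phi(1)}{\Phi'(1)}>1 .$$

Hence $X<2$. By (5), $X=\chi(s)$ with $z(s)=\Phi(1)/\Phi'(1)$.

Take $a$ and $\bar h$ from Lemma 4, and apply Lemma 5. By (14), $\Phi_0$ and $\Phi$ have the same value and derivative at 1. Therefore $x(1)=X$ and $f(1)=\varphi(X)$. Lemma 4 for $\lambda\ge1$ and for $\lambda=-\gamma$ gives

$$\Phi(\lambda)\ge\Phi_0(\lambda)\quad(\lambda\ge1),\qquad\mathbb E[e^{\gamma H}-1;H<\infty]\ge a(e^{\gamma\bar h}-1)=k. \tag{20}$$

For $0<h<X$, choose $\lambda>1$ with $x(\lambda)=X-h$. By (20), $\varphi(X-h)\le f(\lambda)$. Lemma 5 gives $\beta\ge\beta(1)e^{\gamma(X-x)}$ on $[1,\lambda]$. Integrating $f'=\beta x'$, we obtain

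$$\varphi(X-h)\le f(1)-\beta(1)\,\frac{e^{\gamma h}-1}\gamma. \tag{21}$$

Since $\varphi$ is nondecreasing, (21) also holds at $h=X$.

Next, let $Q=f+\beta/\gamma$. By Lemma 5, $Q'=e^{-\gamma x}(\beta e^{\gamma x})'/\gamma\ge0$. Also $Q(\lambda)\ge1/\Phi_0(\lambda)$, which tends to $1/k$ as $\lambda\to0$. Hence $Q(1)\ge1/k$.

Taking expectations in (21) and using (20),

$$\mathbb E[\varphi(X-H);H<\infty]\le(1-k)f(1)-\frac{k\beta(1)}\gamma=f(1)-kQ(1)\le\varphi(X)-1 .\qquad\square$$

## Appendix H. Proof of Proposition 1

All three benchmarks are alarm mechanisms, so we use the notation of Appendix B.

Full information is $p=0$. It gives $\mathbb E\tau=\mathbb E\theta\le1+\mu T$, which stays bounded.

No information is $p=1$. By (12), $C_{t+1}>C_t$ whenever $y/d<t<T$. The deadline $T+1$ is not optimal for small $q$, because $C_{T+1}\ge(1-\mu)T$ while $\min_tC_t=L=O(1/q)$. Hence $\tau\le y/d+1$.

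For the third benchmark the deadline $T+1$ is optimal, so $C_{T+1}\le C_T$. By (8) and (11),

$$(1-\mu)p^T\le x_T\le S_T/c=(1-\mu)K(1-q)^T .$$

Thus $p\le(1-q)K^{1/T}=1-q+o(q)$. It follows that $\mathbb E\tau\le\mathbb E\theta+p/(1-p)\le(1+o(1))/q$. $\square$
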